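\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}

\begin{document}
\begin{frontmatter}

\title{Structural Balance in the Bandwagon Bias Model:\\ High Probability with Two Topics, Undecidability with Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the bandwagon bias model of De Pasquale and Valcher, $N$ agents hold opinions on $m$ topics, and two agents are friends or enemies according to the sign of the inner product of their opinion vectors. Simulations suggested that structural balance is reached almost surely and quickly. We prove a corrected form of this prediction for two topics. For $m=2$ and independent standard Gaussian initial opinions, the probability of reaching a balanced equilibrium in finitely many steps tends to one as $N\to\infty$. Approximate polarization takes $\log N/(2\log\Lambda)$ steps, up to an error bounded in probability, where $\Lambda=(4+\sqrt{13})/3$. On the other hand, for suitable fixed and very large $N$ and $m$, the model simulates a universal counter machine on open sets of initial conditions. For these sizes, reaching balance is undecidable. Moreover, under Gaussian initial opinions, the probability of balance is an uncomputable number and the convergent trajectories have infinite mean convergence time.
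\end{abstract}

\begin{keyword}
Opinion dynamics, homophily, structural balance, polarization, undecidability.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A signed social network is structurally balanced when it splits into at most two factions, with friendly ties inside each faction and hostile ties between them \cite{Heider,Harary}. Dynamic balance theory looks for mechanisms that produce such a split from a disordered state. A proposed mechanism raises two questions: whether it typically leads to balance, and whether its outcome can be forecast from the initial data.

For a continuous-time model of appraisals alone, Marvel et al.\ \cite{Marvel} answered both questions through a closed-form solution. For the discrete-time homophily and influence mechanisms, Mei et al.\ \cite{Mei} proved convergence to balance under a non-vanishing condition on the appraisals. Liu et al.\ \cite{Liu} coupled appraisals with opinions on several topics. They showed that balance is equivalent to a similar condition, which they tested by Monte Carlo simulation.

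De Pasquale and Valcher \cite{DV} proposed a version of the coupled model that retains only the signs of the appraisals. They proved that every trajectory either reaches a balanced equilibrium in finitely many steps or decays to zero. Using Gaussian initial opinions, they estimated the probability of balance and the average number of steps needed, and they concluded that decay occurs only on a set of measure zero. That conclusion does not hold as stated, because an unbalanced triad can persist under all small perturbations (Example \ref{triad}). What remains is whether balance becomes overwhelmingly likely in large groups, and whether the initial conditions leading to it can be characterized. To our knowledge, neither question has been settled for any $m\ge2$.

We answer the first question for two topics. If the initial opinion vectors are independent, with a common rotation-invariant density of finite variance, then the probability of balance tends to one as $N\to\infty$. We also determine the time of approximate polarization up to an error bounded in probability (Theorem \ref{main1}). A law of large numbers is not enough for this, since the infinite population never polarizes. Balance comes from the sampling noise, which has to be followed for a number of steps of order $\log N$ through a discontinuous map. The closest result we know is that of Alidou, Balig\'acs and H\k{a}z{\l}a \cite{Alidou}, who prove almost sure polarization in every dimension for a different model, in which a random pair interacts at each step. Here all the randomness is in the initial condition.

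The second question has a negative answer. For suitable fixed, very large $N$ and $m$, no algorithm decides whether an integer opinion matrix leads to balance. The obstruction occupies open sets, so it affects both quantities estimated in \cite{DV}. At these sizes the probability of balance is uncomputable, and the mean convergence time, conditional on convergence, is infinite (Theorem \ref{main2}). Undecidability is known for piecewise affine and saturated systems \cite{Koiran,Blondel} and for Chazelle's influence systems \cite{Chazelle}, and convergence of majority diffusion is PSPACE-complete \cite{Chistikov}. Those constructions write the program into a matrix, a communication rule or a directed graph. The bandwagon model has nothing of this kind to choose: the agents are identical, everybody interacts with everybody, and the ties are symmetric. The program has to be stored in the opinions and reproduced by the dynamics at every step.

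Section \ref{model} recalls the model and gives two examples of non-convergence. Section \ref{two} treats two topics, and Section \ref{many} treats many topics. These two sections are independent, and auxiliary symbols are local to each. Section \ref{concl} concludes, and two technical lemmas are proved in the Appendix.

\medskip
{\bf Notation}. For integers $k\le n$ used as indices, $[k,n]=\{k,\dots,n\}$. The identity matrix and the all-ones matrix are $\I$ and $\J$. The Kronecker and entrywise products are $\otimes$ and $\circ$. The function $\sgn$ acts entrywise, with $\sgn0=0$. The norm $\|\cdot\|$ is the Euclidean norm for vectors, the spectral norm for matrices and the supremum norm for functions. We call a matrix \emph{balanced} if it equals $\p\p^\top$ for some $\p\in\{-1,1\}^N$. A real number is \emph{computable} if an algorithm approximates it to any requested accuracy.

\section{The model: basic properties and non-convergent solutions}\label{model}

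The opinion matrix $\Y(t)\in\mathbb R^{N\times m}$ has rows $y_1(t),\dots,y_N(t)$. Together with the appraisal matrix $\X(t)$, it evolves according to
\begin{equation}\label{dyn}
\X(t+1)=\sgn\big(\Y(t)\Y(t)^\top\big),\qquad \Y(t+1)=\frac1N\X(t+1)\Y(t).
\end{equation}
We always assume that $\Y(0)$ has no zero rows. Multiplying $\Y(0)$ by a positive number does not change the appraisals. Let $\tau\in\{1,2,\dots,\infty\}$ be the first time at which $\X(t)$ is balanced. Let $p(N,m)$ be the probability that $\tau<\infty$ when the entries of $\Y(0)$ are independent standard Gaussians.

\begin{lemma}[Dichotomy, \cite{DV}]\label{dich}
No matrix $\Y(t)$ has a zero row. If $\tau<\infty$ and $\X(\tau)=\p\p^\top$, then both matrices are constant from time $\tau$ on, and $\Y(\tau)=\p\mathbf a^\top$ for some $\mathbf a\ne0$. If $\tau=\infty$, then $\Y(t)\to0$.
\end{lemma}

\begin{definition}[Generic initial condition]
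The matrix $\Y(0)$ is \emph{generic} if $\mathbf a^\top\Y(0)\Y(0)^\top\mathbf b\ne0$ for all nonzero vectors $\mathbf a,\mathbf b$ with real algebraic entries.
\end{definition}

This excludes the zero sets of countably many nonzero polynomials, so almost every $\Y(0)$ is generic. Since $\Y(t)=\mathbf P\Y(0)$ for a rational matrix $\mathbf P$ without zero rows, a generic trajectory never has a zero appraisal.

We measure polarization by
\[
R(\Y):=\frac{\sum_{i,j}|\langle y_i,y_j\rangle|}{N\sum_i\|y_i\|^2}\le1 .
\]
Equality holds exactly when all rows agree up to sign, that is, at modulus consensus.

\begin{example}[Failure with positive probability]\label{triad}
Let $N=3n$ and $m\ge2$. Place $n$ agents at each of three unit vectors at mutual angles $2\pi/3$. Then $\X(1)=(2\I_3-\J_3)\otimes\J_n$, and $\X(1)/(2n)$ has norm one and fixes $\Y(0)$. After rescaling, a small perturbation of $\Y(0)$ therefore stays small forever, and the appraisals never change. Hence $p(3n,m)<1$. Up to signs, this is the triad of the decaying example in \cite{DV}.
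\end{example}

The appraisals need not even become constant. A related phenomenon occurs in heterogeneous bounded confidence models \cite{Hegarty}.

\begin{example}[Aperiodic appraisals with 15 agents]\label{kneser}
Index the agents by the two-element subsets of $[1,6]$, and let $\A$ be the adjacency matrix of the disjointness relation. Its row sums are $6$, and $(\A+\I)^2=4\I+3\J$. The matrix $\mathbf Q=350\I-\A-43(\J-\I-\A)$ is a weighted Laplacian. So, with $m=15$, we can choose $\Y\Y^\top=\mathbf Q+b\J$ for any $b>0$.

If $b<1$, the next appraisal matrix is $\X=2\I-\J$, and $\X(\mathbf Q+b\J)\X=4\mathbf Q+169b\J$. If $1<b<43$, it is $\X=2(\A+\I)-\J$, and the product is $16\mathbf Q+b\J$. Up to scale, $b$ is multiplied by $169/4$ in the first case and by $1/16$ in the second. Starting from $b=3$, it stays in $(1/16,43)\setminus\{1\}$. No positive power of $169/4$ is a power of $16$, so $\X(t)$ is not eventually periodic.
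\end{example}

\section{Convergence to an equilibrium with two topics}\label{two}

In this section $m=2$. We first show that, for generic data, a sufficiently large value of $R$ forces exact balance. We then show that a large random group reaches such a value.

\begin{lemma}[Freezing of the appraisals]\label{freeze}
If $m=2$ and $\Y(0)$ is generic, then $\X(t)$ is eventually constant.
\end{lemma}

\begin{proof}
Agents whose opinions span the same line have equal or opposite opinions one step later. So the number $k$ of distinct lines is nonincreasing, and we consider times after it has stabilized. If $k=1$, the next appraisal matrix is balanced. Let $k\ge2$, and number the $2k$ rays counterclockwise, periodically in $j\in\mathbb Z$.

The rays making an acute angle with ray $j$ are those numbered $\phi(j)-k+1,\dots,\phi(j)$. Here $j\le\phi(j)<j+k$, the function $\phi$ is nondecreasing, and $\phi(j+k)=\phi(j)+k$. If $\phi(j)=\phi(j+1)$, two lines would merge. Hence $\phi(j)=j+c$ for a constant $c$, and the symmetry of the appraisals gives $k=2c+1$. Two agents are thus friends exactly when their rays are at cyclic distance at most $(k-1)/2$.

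It remains to check that the cyclic order is preserved. The new opinion of agent $i$ is the point of the convex polygon $\frac1N\sum_j\{\lambda y_j:|\lambda|\le1\}$ that maximizes the inner product with $y_i$. This point moves counterclockwise around the origin as $y_i$ does.
\end{proof}

\begin{proposition}[From polarization to balance]\label{end}
Let $m=2$ and let $\Y(0)$ be generic. If $R(\Y(t_0))>1/\sqrt2$, then $R(\Y(t))$ is nondecreasing for $t\ge t_0$, and $\tau<\infty$.
\end{proposition}

\begin{proof}
Put $\mathbf S=\X(t+1)/N$ and $s_j=\tr(\Y(t)^\top\mathbf S^j\Y(t))$, so that $R:=R(\Y(t))=s_1/s_0$. Suppose $R>1/\sqrt2$. Since $\tr\mathbf S^2=1$, the largest eigenvalue of $\mathbf S$ is simple and all the others have modulus below $1/\sqrt2$. Hence $(\mathbf S-R\I)^2(\mathbf S+R\I)$ is positive semidefinite, which gives $s_3\ge Rs_2$. Therefore $R(\Y(t+1))\ge s_3/s_2\ge R$.

By Lemma \ref{freeze} there is $t_1\ge t_0$ such that $\X(t)=\X$ for all $t>t_1$. Let $\lambda$ be the dominant eigenvalue of $\X$ and $\mathbf v$ a corresponding unit eigenvector. Then $\mathbf a:=\Y(t_1)^\top\mathbf v\ne0$, since otherwise $R(\Y(t_1))<1/\sqrt2$. In terms of the spectral projectors $\mathbf E_\mu$ of $\X^2$,
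\[
N^{2t}y_i(t_1+2t)=\sum_\mu\mu^t\,\Y(t_1)^\top\mathbf E_\mu\mathbf e_i ,
\]
where $\mathbf e_i$ is the $i$-th canonical vector. Let $\mathbf b_i$ be the nonzero coefficient with the largest $\mu$. It equals $\Y(0)^\top$ times an algebraic vector. By genericity $\langle\mathbf b_i,\mathbf b_j\rangle\ne0$, and letting $t\to\infty$ gives $X_{ij}=\sgn\langle\mathbf b_i,\mathbf b_j\rangle$. When $v_j\ne0$ we have $\mathbf b_j=v_j\mathbf a$. Thus, for every $i$,
\[
\lambda v_i=\sum_jX_{ij}v_j=\sgn\langle\mathbf b_i,\mathbf a\rangle\sum_j|v_j|\ne0 .
\]
So $\mathbf v$ has no zero entries, and $\X=\sgn(\mathbf v)\sgn(\mathbf v)^\top$.
\end{proof}

To treat all group sizes together, identify $\mathbb R^2$ with $\mathbb C$. A \emph{profile} is a bounded measurable function $y:\mathbb R\to\mathbb C$ with $y(s+\pi)=-y(s)$. Define
\[
\Phi y(s)=\frac12\int_0^\pi\sgn\langle y(s),y(\sigma)\rangle\,y(\sigma)\,d\sigma,\qquad
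R(y)=\frac{\int_0^\pi\!\int_0^\pi|\langle y(s),y(\sigma)\rangle|\,ds\,d\sigma}{\pi\int_0^\pi|y(s)|^2\,ds}.
\]
Relabelling agents or reversing the sign of a row affects neither $R$ nor $\tau$. So we may assume that the rows of $\Y(0)$ have nondecreasing arguments in $[0,\pi)$. Assign the $j$-th row to the interval $[(j-1)\pi/N,j\pi/N)$. On such step profiles, $\Phi$ is $\pi/2$ times the map \eqref{dyn}, and the two definitions of $R$ agree.

The circle $e^{\ii s}$ is a fixed point of $\Phi$, with $R=2/\pi$. We write nearby profiles as $y(s)=e^{\ii s+u(s)}$, where $u$ is $\pi$-periodic. We call $u$ \emph{ordered} if $s+\im u(s)$ is nondecreasing. We say that $u$ has \emph{type} $(\ell,\beta)$ if
\[
|u(s)-u(s')|\le\ell|s-s'|+\beta\qquad\text{for all }s,s'.
\]
The parameter $\beta$ accounts for the jumps of a finite population. The linearization of $\Phi$ at the circle is the real-linear operator
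\[
\mathcal Lu(s)=\ii\,\im\big(u(s)-u(s+\tfrac\pi2)\big)+\mathcal Ku(s),\qquad
\mathcal Ku(s)=\frac12\int_{-\pi/2}^{\pi/2}e^{\ii\sigma}u(s+\sigma)\,d\sigma .
\]
The following lemma, proved in the Appendix, makes this precise. The letter $C$ denotes absolute constants.

\begin{lemma}[One step near the circle]\label{step}
There is $\eta_0\in(0,1/2)$ with the following property. If $u$ is ordered and $\|u\|\le\eta_0$, then $\Phi(e^{\ii s+u})=e^{\ii s+u^+}$ with $u^+$ ordered, and:
\begin{itemize}
\item[i)] if $u$ has type $(\ell,\beta)$ with $\ell\le\eta_0$, then $u^+$ has type $(2.1\,\ell+C\|u\|,\;2.1\,\beta)$ and
\[\|u^+-\mathcal Lu\|\le\beta+C(\ell+\|u\|)\|u\|;\]
\item[ii)] if $\bar u$ has type $(\eta_0,0)$ and $\|\bar u\|\le\eta_0$, then $\|u^+-\bar u^+\|\le4\|u-\bar u\|$.
\end{itemize}
\end{lemma}

Set
\[
\Lambda=\frac{4+\sqrt{13}}3\approx2.535,\qquad\gamma=\Lambda-2,\qquad v(s)=e^{-2\ii s}-\gamma e^{2\ii s}.
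\]

\begin{lemma}[Dominant mode]\label{lin}
The $\Lambda$-eigenspace of $\mathcal L$ consists of the functions $\alpha v(\cdot+s_0)$ with $\alpha\ge0$ and $s_0\in\mathbb R$. If $\Pi$ is the real $L^2$-orthogonal projector onto it, then
\[
\|\mathcal L^tu-\Lambda^t\Pi u\|\le C(7/3)^t\|u\| .
\]
\end{lemma}

\begin{proof}
For even $k$, the operator $\mathcal K$ multiplies $e^{\ii ks}$ by $(-1)^{k/2}/(k+1)$, and $\mathcal L$ preserves the complex span of $e^{\pm\ii ks}$. It fixes the constants. On the frequencies $|k|\ge4$ its $L^2$ norm is at most $2+1/3$. On the functions $\overline{\xi_1}e^{-2\ii s}+\xi_2e^{2\ii s}$ it acts by
\[
\begin{bmatrix}\xi_1\\ \xi_2\end{bmatrix}\mapsto\begin{bmatrix}2&-1\\-1&2/3\end{bmatrix}\begin{bmatrix}\xi_1\\ \xi_2\end{bmatrix}.
\]
This matrix has eigenvalues $(4\pm\sqrt{13})/3$ and dominant eigenvector $(1,-\gamma)$. This identifies the eigenspace, and shows that $w_t=\mathcal L^t(u-\Pi u)$ satisfies $\|w_t\|_{L^2}\le C(7/3)^t\|u\|$. The uniform bound follows from $\|w_{t+1}\|\le2\|w_t\|+C\|w_t\|_{L^2}$.
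\end{proof}

Since $\Lambda>2.1$, the dominant mode outgrows the jumps. This permits the usual passage from linear to nonlinear instability. See \cite{Bruno} for a similar amplification of sampling noise in smooth attention dynamics.

\begin{lemma}[Growth of the dominant mode]\label{grow}
The following holds for all small enough $\eta>0$. Let $u_0$ be ordered and of type $(4\alpha,\beta)$, with $\alpha>0$, $\|u_0-\alpha v\|\le\kappa\alpha$, $\beta\le2\kappa\alpha$ and $\kappa\le\eta$. Put $u_{t+1}=u_t^+$ and $a_t=\alpha\Lambda^t$. As long as $a_t\le\eta$, the function $u_t$ has type $(Ca_t,2.1^t\beta)$, and
\[
\|u_t\|\le2a_t,\qquad\|u_t-a_tv\|\le C(\kappa+a_t)a_t .
\]
\end{lemma}

\begin{proof}
Assume inductively that $\|u_j\|\le2a_j$ for $j<t$. By Lemma \ref{step} i), the first parameter of the type obeys $\ell_{j+1}\le2.1\,\ell_j+Ca_j$. Since $2.1<\Lambda$, this gives the stated type up to time $t$. Summing the one-step errors with Lemma \ref{lin}, we get
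\[
\|u_t-a_tv\|\le C\Lambda^t\kappa\alpha+C\sum_{j<t}\Lambda^{t-1-j}\big(2.1^j\kappa\alpha+a_j^2\big)\le C(\kappa+a_t)a_t .
\]
The constants do not depend on $t$ or $\eta$, and $\|v\|\le1+\gamma<2$. So the induction closes when $\eta$ is small.
\end{proof}

Far from the circle we use a comparison argument, in the spirit of monotone systems \cite{Smith}. Let $\mathcal C$ be the set of continuous, nowhere zero profiles $y=f+\ii g$ such that $y(-s)=\overline{y(s)}$, the argument of $y$ increases strictly from $0$ to $\pi/2$ on $[0,\pi/2]$, and
\[
f(s)\ge\cos s,\qquad g(s)\le\sin s\qquad(0\le s\le\pi/2).
\]

\begin{lemma}[Polarization of symmetric profiles]\label{cone}
We have $\Phi(\mathcal C)\subseteq\mathcal C$. If $y\in\mathcal C$ and $y(0)>1$, then $R(\Phi^ty)\to1$.
\end{lemma}

\begin{proof}
For $s\in[0,\pi/2]$, define $\phi(s)\in[0,\pi/2]$ by $\arg y(s)+\arg y(\phi(s))=\pi/2$. The function $\phi$ is continuous and decreases strictly from $\pi/2$ to $0$. Pairing $\sigma$ with $-\sigma$ in the integral for $\Phi y=f^++\ii g^+$ gives
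\begin{equation}\label{fg}
f^+(s)=\int_0^{\phi(s)}f,\qquad g^+(s)=\int_{\phi(s)}^{\pi/2}g .
\end{equation}
So $f^+$ decreases strictly to $0$, and $g^+$ increases strictly from $0$. If $f\ge A\cos$ with $A\ge1$, then $\tan\arg y(s)\le A^{-1}\tan s$, and hence
\[
\phi(s)\ge\phi_A(s):=\arctan(A^2\cot s)\ge\pi/2-s .
\]
Then \eqref{fg} gives $f^+\ge A\cos$ and $g^+\le\sin$. Taking $A=1$ proves the invariance.

Now let $y(0)>1$, and write $\Phi^ty=f_t+\ii g_t$. The function $f-\cos$ is nonnegative, and positive near $0$. Hence $f_1(s)-\cos s\ge\int_0^{\pi/2-s}(f-\cos)\ge(A-1)\cos s$ for some $A>1$. For $t\ge1$ it follows that $f_{t+1}\ge\mathcal Jf_t$, where $\mathcal Jf(s)=\int_0^{\phi_A(s)}f$. The ratio
\[
\frac{\mathcal J\cos(s)}{\cos s}=\frac{A^2}{\sqrt{A^4\cos^2s+\sin^2s}}
\]
equals $1$ at $s=0$ and increases strictly. Thus $\mathcal J^2\cos\ge\mathcal J\cos$ and $\mathcal J^2\cos(0)>1$. By continuity, $\mathcal J^2\cos\ge\lambda\cos$ for some $\lambda>1$. So $f_t(s)\to\infty$ for every $s<\pi/2$, while $0\le g_t\le1$.

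Consequently, the function $\phi_t$ associated with $\Phi^ty$ tends to $\pi/2$ on $[0,\pi/2)$. Put $M_t=\int_0^{\pi/2}f_t$, which tends to infinity. Since $f_t$ is decreasing for $t\ge1$, \eqref{fg} gives $\frac2\pi\phi_t(s)M_t\le f_{t+1}(s)\le M_t$. Therefore $\Phi^{t+1}y/M_t\to1$ boundedly on $(-\pi/2,\pi/2)$, and $R(\Phi^ty)\to1$.
\end{proof}

A random population is not symmetric. The next proof shows that it has become asymptotically symmetric by the time it leaves the circle.

\begin{proposition}[Escape from the circle]\label{escape}
For every $\varepsilon>0$ there is $\kappa>0$ with the following property. If $u_0$ is ordered, $0<\alpha\le\kappa$ and $\|u_0-\alpha v\|\le\kappa\alpha$, then $R(\Phi^te^{\ii s+u_0})>1-\varepsilon$ for some $t\le\log_\Lambda(1/\alpha)+1/\kappa$.
\end{proposition}

\begin{proof}
Suppose not, and take a sequence of counterexamples with $\kappa\to0$. Each $u_0$ has type $(4\alpha,2\kappa\alpha)$. We compare it with $\bar u_0=\log(1+\alpha v)$, which satisfies the hypotheses of Lemma \ref{grow} with $\beta=0$ and with $O(\alpha)$ in place of $\kappa$. Its profile is
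\[
\cos s+\alpha(\cos s-\gamma\cos3s)+\ii\big(\sin s-\alpha(\sin s+\gamma\sin3s)\big).
\]
This belongs to $\mathcal C$ for small $\alpha$, because $\cos3s\le\cos s$ and $\sin3s\ge-\sin s$ on $[0,\pi/2]$.

Fix a small $\eta$, and let $T$ be the last time with $a_T\le\eta$. Then $T\to\infty$ along the sequence. For fixed $j$, apply Lemma \ref{grow} to both trajectories at time $T-j$, and then apply Lemma \ref{step} ii) $j$ times. This gives
\[
\|u_T-\bar u_T\|\le C\,4^j(\kappa+\Lambda^{-j})\Lambda^{-j}.
\]
Since $4<\Lambda^2$, letting first $\kappa\to0$ and then $j\to\infty$ shows that $\|u_T-\bar u_T\|\to0$.

The functions $\bar u_T$ are uniformly bounded and have Lipschitz constant at most $C\eta<1/2$. So, along a subsequence, $u_T$ and $\bar u_T$ converge uniformly to a common limit $u_*$, and $a_T\to a\in[\eta/\Lambda,\eta]$. The profile $y_*=e^{\ii s+u_*}$ belongs to $\mathcal C$: the symmetry and the inequalities pass to the limit, and the Lipschitz bound keeps the argument strictly increasing. Moreover, $u_*(0)=(1-\gamma)a+O(a^2)>0$. By Lemma \ref{cone}, $R(\Phi^{t_*}y_*)>1-\varepsilon$ for some $t_*$.

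For a profile in $\mathcal C$, the pairs $(s,\sigma)$ with orthogonal opinions form a null set. By dominated convergence, $\Phi$ and $R$ are continuous at such a profile under bounded almost everywhere convergence. Hence $R>1-\varepsilon$ at time $T+t_*$ for all late terms of the subsequence. Since $T\le\log_\Lambda(1/\alpha)$, this is a contradiction.
\end{proof}

\begin{theorem}[Balance with high probability]\label{main1}
Let $m=2$. Let the rows of $\Y(0)$ be independent, with a fixed rotation-invariant density of finite second moment. Then $\mathbb P(\tau<\infty)\to1$ as $N\to\infty$. In particular, $p(N,2)\to1$.

Moreover, for $\varepsilon\in(0,1/4)$, let $\tau_\varepsilon$ be the first $t\ge1$ with $R(\Y(t))>1-\varepsilon$. Then
\[
\lim_{c\to\infty}\ \limsup_{N\to\infty}\ \mathbb P\Big(\Big|\tau_\varepsilon-\frac{\log N}{2\log\Lambda}\Big|>c\Big)=0 .
\]
\end{theorem}

\begin{proof}
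Up to signs, the rows are $r_je^{\ii\Theta_j}$, where $\Theta_j$ is uniform on $[0,\pi)$ and independent of $r_j$. We normalize $\mathbb Er_j=1$. Let $\theta(s)$ be the argument of the initial step profile $y$. Then $\Phi y(s)=e^{\ii\theta(s)}W(\theta(s))$, where
\[
W(x)=\frac\pi{2N}\sum_jr_je^{\ii(\Theta_j-x)}\sgn\cos(\Theta_j-x),\qquad\mathbb EW(x)=1 .
\]
For $x\in[0,\pi]$ put $B(x)=x-\frac\pi N\#\{j:\Theta_j\le x\}$.

We use two standard facts on empirical processes \cite{VW}. First, interval indicators multiplied by a fixed square-integrable function form a Donsker class. So $\sqrt N(B,W-1)$ converges in law, in the supremum norm, to a centred Gaussian process with continuous paths. Second, the uniform quantile process satisfies $\sqrt N\sup_s|\theta(s)-s-B(s)|\to0$ in probability. Hence, with probability tending to one, $\Phi y=e^{\ii s+u_1}$ with
\[
u_1(s)=\ii(\theta(s)-s)+\log W(\theta(s)),
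\]
and $\sqrt Nu_1$ has the same continuous Gaussian limit $\zeta$ as $\sqrt N(\ii B+W-1)$. The function $u_1$ is ordered, by the last paragraph of the proof of Lemma \ref{freeze}.

In the notation of Lemma \ref{lin}, the coefficients of $\ii B+W-1$ are
\[
\xi_1=\frac1N\sum_j\Big(r_j+\frac12\Big)e^{-2\ii\Theta_j},\qquad
\xi_2=-\frac1N\sum_j\Big(\frac{r_j}3+\frac12\Big)e^{-2\ii\Theta_j}.
\]
So $\sqrt N(\xi_1-\gamma\xi_2)$ has a nondegenerate Gaussian limit, and $\Pi\zeta\ne0$ almost surely.

By the almost sure representation theorem \cite{VW}, it suffices to prove that $\tau_\varepsilon=\frac12\log_\Lambda N+O(1)$ along any deterministic sequence of ordered $u_1$ such that $\sqrt Nu_1\to\zeta$ uniformly, with $\zeta$ continuous and $\Pi\zeta\ne0$. After a translation of $s$ and a rotation of the plane, $\Pi\zeta=bv$ with $b>0$.

For every $\delta>0$, the function $\zeta$ has type $(\ell,\delta)$ for some $\ell$. So $u_1$ has type $(\ell/\sqrt N,2\delta/\sqrt N)$ for large $N$. As $\delta$ is arbitrary, Lemma \ref{step} i) gives $\sqrt Nu_2\to\mathcal L\zeta$, which is again continuous. By induction, for each fixed $t$,
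\[
\sqrt Nu_{1+t}\to\mathcal L^t\zeta=\Lambda^tbv+O\big((7/3)^t\|\zeta\|\big).
\]
Since $7/3<\Lambda$, we can fix $t_0$ so that, for large $N$, the function $u_{1+t_0}$ satisfies the hypotheses of Lemma \ref{grow} and Proposition \ref{escape} with $\alpha=b\Lambda^{t_0}/\sqrt N$. The proposition gives $\tau_\varepsilon\le\frac12\log_\Lambda N+O(1)$. The lemma gives $\|u_t\|\le2\eta$ for $1\le t\le\frac12\log_\Lambda N-O(1)$. At those times $R$ is close to $2/\pi<3/4$, which yields the matching lower bound.

This proves the second claim. The first follows from Proposition \ref{end}, because $1-\varepsilon>1/\sqrt2$ and $\Y(0)$ is almost surely generic.
\end{proof}

\section{Long term behavior with many topics}\label{many}

In Example \ref{kneser}, one part of the opinion matrix is reproduced at every step, while the amplitude of another part is tested and multiplied. We now use several such amplitudes as the memory of a computer. We first do this on a specially chosen graph, and then add topics that make the all-to-all model behave as if it ran on that graph.

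A \emph{two-counter machine} has finitely many states and two counters holding nonnegative integers. In an \emph{increment} state it adds one to a specified counter and moves to a specified state. In a \emph{test} state it moves to one specified state if a specified counter is zero; otherwise it subtracts one from that counter and moves to another. There is also a halting state, in which the configuration no longer changes. By Minsky's theorem \cite{Minsky}, there is such a machine for which it is undecidable, given $x\in\mathbb N$, whether it halts from its initial state with counters $(x,0)$. We fix this machine.

Give each test state two \emph{branches} and every other state one, and number the branches by $s\in[1,k]$. In each configuration exactly one branch is \emph{active}. For $i\in[0,k]$, put $d_{si}=1$ if $i\in\{0,s\}$ and $d_{si}=-1$ otherwise. Because appraisals are symmetric, the same vectors will have to both read and update the memory. The next lemma arranges this.

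\begin{lemma}[Tests and multipliers]\label{tests}
There are a finite set $\mathcal B$, a positive integer $C_0$, and vectors $g_0,\dots,g_k\in(\frac12\mathbb Z)^{\mathcal B}$ with entries of modulus at most $2k$, with the following property. From each configuration one can compute a positive vector $\omega\in\mathbb Q^{\mathcal B}$, with sum at most $C_0$, such that, if $s$ is the active branch:
\begin{itemize}
\item[i)] $d_{si}\langle g_i,\omega\rangle\ge1/4$ for every $i\in[0,k]$;
\item[ii)] the vector of the next configuration has entries $\lambda_s(B)^2\omega_B$, where $\lambda_s=\frac12\sum_id_{si}g_i$;
\item[iii)] along the run on input $x$, no entry exceeds $4^{x+1}$ times its initial value.
\end{itemize}
\end{lemma}

\begin{proof}
Introduce registers $w_j\in(0,1]$ as follows. Put $w_0=1$. For a state $q$, put $w_q=1$ if $q$ is the current state and $w_q=1/4$ otherwise. For a counter $c$ with value $z$, put $w_c=4^{-z}$. To a branch $s$ of the state $q$, attach the linear form
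\[
\ell_s(w)=\sum_j\ell_{sj}w_j=\begin{cases}
w_q-\frac58w_0&\text{(increment or halt)},\\
w_q+w_c-\frac{13}8w_0&\text{(test of $c$, zero)},\\
w_q-w_c-\frac12w_0&\text{(test of $c$, nonzero)}.
\end{cases}
\]
The form of the active branch is at least $1/4$, and the others lie between $-2$ and $-1/4$. Executing branch $s$ multiplies $w_j$ by $\mu_{sj}^2$, for fixed numbers $\mu_{sj}\in\{\frac12,1,2\}$.

Let $\mathcal B$ consist of a symbol $*$ and of the pairs $(j,\sigma)$, where $j$ is a register and $\sigma\in\{-1,1\}^k$. Define
\[
\omega_*=k+1,\qquad\omega_{(j,\sigma)}=4w_j\prod_{s=1}^k\frac12\Big(1+\frac{\sigma_s\ell_{sj}}{4\mu_{sj}}\Big)>0 .
\]
Then $\sum_\sigma\omega_{(j,\sigma)}=4w_j$, which gives $C_0$. For $s\ge1$, put $g_s(*)=0$ and $g_s(j,\sigma)=\sigma_s\mu_{sj}$. Put $g_0(*)=2$ and $g_0(j,\sigma)=\sum_{s\ge1}g_s(j,\sigma)$.

Summing over $\sigma$ gives $\langle g_s,\omega\rangle=\ell_s(w)$ and $\langle g_0,\omega\rangle=2(k+1)+\sum_s\ell_s(w)\ge2$. This proves i). We have $\lambda_s(*)=1$ and $\lambda_s(j,\sigma)=\sigma_s\mu_{sj}$, which proves ii). Part iii) holds because all registers start at values of at least $4^{-x-1}$.
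\end{proof}

Put $C_1=C_0+2$. Fix a multiple $H$ of $16$ with $H\ge224C_1$ and $H\ge(k+1)(4k^2+2)$. For a large odd integer $L$, set
\[
\epsilon=\frac1{2H},\qquad r=16L^2,\qquad K=8HL^2,\qquad n=L|\mathcal B|+1,
\]
so that $r=4\epsilon K$. Split $[1,n-1]$ into \emph{blocks} of size $L$ indexed by $\mathcal B$, and write $g_i(\nu)=g_i(B)$ for $\nu$ in block $B$.

The last coordinate will signal halting. Put $g_s(n)=H$ for the halting branch, $g_s(n)=1$ for the other branches, and $g_0(n)=\sum_{s\ge1}g_s(n)$. The formula in Lemma \ref{tests} ii) then gives $\lambda_s(n)=g_s(n)$. For $b\in\{-1,1\}^n$ and $I\subseteq[1,n]$, write $b_I=\prod_{\nu\in I}b_\nu$.

\begin{lemma}[Sign vectors]\label{signs}
For all large $L$ there are sets $D_0,\dots,D_k\subset\{-1,1\}^n$, each of size $K$, such that the $2(k+1)$ sets $\pm D_i$ are pairwise disjoint and, with $E_i$ denoting the average over $b\in D_i$:
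\begin{itemize}
\item[i)] $E_ib_\nu=\epsilon g_i(\nu)$ for every $\nu\in[1,n]$;
\item[ii)] $|\frac1L\sum_{\nu\in B}b_\nu-\epsilon g_i(B)|\le\epsilon^2$ for every $b\in D_i$ and every block $B$;
\item[iii)] $|E_ib_I|\le(4k^2+2)\epsilon^2$ whenever $|I|\ge3$.
\end{itemize}
\end{lemma}

The proof is in the Appendix. Fix such sets, with $n\ge8$, and let $D$ be the union of the sets $\pm D_i$. Then $|D|=(k+1)Hr$. Choose a multiple $M$ of $2^n$ such that $M>|D|$ and
\[
M\equiv|D|\pmod{r^2}.
\]
This is possible because $r^2=256L^4$ with $L$ odd, and $256$ divides both $2^n$ and $|D|$. It follows that $\Gamma:=M/r$ is an integer and $\Gamma\ge H$.

Let $V$ be the disjoint union of two \emph{sides} $V_1$ and $V_2$, each a copy of $[1,M/2^n]\times\{-1,1\}^n$. Join $(l,a)\in V_1$ to $(l,a')\in V_2$ by an \emph{edge} with label $a\circ a'$ whenever $a\circ a'\in D$. Every vertex has $|D|$ neighbours. Put $f_s(b)=\pm d_{si}$ for $b\in\pm D_i$. Let $\A_s$ be the symmetric $V\times V$ matrix that equals $f_s(b)$ on the edges with label $b$ and is zero elsewhere.

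A matrix $\Z\in\mathbb R^{V\times n}$ \emph{encodes} a configuration if, on both sides, $Z_{(l,a),\nu}=z_\nu a_\nu$, where
\[
z_\nu^2=\omega_B/L\quad(\nu\in B),\qquad z_n^2=\epsilon/16 .
\]

\begin{proposition}[Simulation on a graph]\label{graph}
Let $\Z$ encode a configuration with active branch $s$.
\begin{itemize}
\item[i)] All entries of $\Z\Z^\top$ have modulus at most $C_0+1$. On the edges, they have modulus at least $\epsilon/8$ and the same signs as $\A_s$.
\item[ii)] If $s$ is not the halting branch, then $\A_s\Z/r$ encodes the next configuration. For the halting branch the same holds, except that $z_n^2$ becomes $H/32$.
\item[iii)] The matrices $\A_1,\dots,\A_k$ have a common orthogonal eigenbasis. For each vector of this basis, either the eigenvalues of all the matrices $\A_s/r$ have modulus at most one, or they equal $\pm\lambda_s(\nu)$ for a fixed $\nu$.
\end{itemize}
\end{proposition}

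\begin{proof}
The first bound follows from $\sum_\nu z_\nu^2\le C_0+1$. On an edge with label $b\in D_i$, the entry of $\Z\Z^\top$ is $\sum_\nu z_\nu^2b_\nu$. By Lemma \ref{signs} ii), it differs from $\epsilon\langle g_i,\omega\rangle$ by at most $C_0\epsilon^2+\epsilon/16\le\epsilon/8$. The label $-b$ gives the opposite entry. So i) follows from Lemma \ref{tests} i).

Consider the function $a\mapsto a_I$, supported on one value of $l$ and on one side. The matrix $\A_s$ maps it to the same function on the other side, multiplied by $\hat f_s(I)=\sum_{b\in D}f_s(b)b_I$. Sums and differences over the two sides therefore form a common orthogonal eigenbasis, with eigenvalues $\pm\hat f_s(I)$.

For even $|I|$ we have $\hat f_s(I)=0$. For odd $|I|$ we have $\hat f_s(I)=2K\sum_id_{si}E_ib_I$. Thus $\hat f_s(\{\nu\})=4\epsilon K\lambda_s(\nu)=r\lambda_s(\nu)$, while for $|I|\ge3$
\[
|\hat f_s(I)|\le2K(k+1)(4k^2+2)\epsilon^2\le r .
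\]
This proves iii). It also shows that $\A_s/r$ multiplies $z_\nu$ by $\lambda_s(\nu)$, which gives ii).
\end{proof}

We now remove the graph. Split each side into $\Gamma$ \emph{groups} of size $r$. For each $v\in V_1$, split its $M-|D|$ non-neighbours in $V_2$ into sets of size $r^2$. The ordered pairs in $V\times V$ that are not edges are then partitioned into the following \emph{tiles}. Each tile $\alpha$ receives a vector $\mathbf u_\alpha$ and a weight $\gamma_\alpha$. We write $\mathbf 1_S$ for the indicator vector of $S$.
\begin{itemize}
\item A \emph{star} consists of the pairs, in both orders, between $v\in V_1$ and one of its sets $S$ of $r^2$ non-neighbours. It has $\mathbf u_\alpha=r\mathbf 1_{\{v\}}+\mathbf 1_S$ and $\gamma_\alpha=C_1/r$.
\item A \emph{bridge} consists of the pairs, in both orders, between two distinct groups $S,S'$ on the same side. It has $\mathbf u_\alpha=\mathbf 1_S+\mathbf 1_{S'}$ and $\gamma_\alpha=3\Gamma C_1$.
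\item A \emph{square} is $S\times S$ for a group $S$. It has $\mathbf u_\alpha=\mathbf 1_S$ and $\gamma_\alpha=3\Gamma^2C_1$.
\end{itemize}
Let $\mathbf T_\alpha$ be the indicator matrix of tile $\alpha$. In all three cases,
\begin{equation}\label{tile}
\mathbf T_\alpha\mathbf u_\alpha=r\mathbf u_\alpha,\qquad\|\mathbf T_\alpha\|=r .
\end{equation}

Choose pairwise orthogonal vectors $\h_0$ and $\h_\alpha$, one for each tile, in $\{-1,1\}^F$. The columns of a Sylvester Hadamard matrix provide them when $F$ is a large power $F_0$ of two. Repeating coordinates provides them for every multiple $F$ of $F_0$. The use of the mutually annihilating blocks $\h_\alpha\h_\alpha^\top$ is borrowed from design theory \cite{Kharaghani}. The agents are the elements of $V\times[1,F]$, and their opinion matrix is
\[
\Y[\Z]=\big[\ \Z\otimes\h_0\ \big|\ (\sqrt{\gamma_\alpha}\,\mathbf u_\alpha\otimes\h_\alpha)_\alpha\ \big|\ \mathbf 0\ \big].
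\]
Put $N_0=2MF_0$, and let $m_0$ be $n$ plus the number of tiles. By choosing $F$ and the number of zero columns, we obtain any multiple $N$ of $N_0$ and any $m\ge m_0$. Let $\Y_x=\Y[\Z]$, where $\Z$ encodes the initial configuration on input $x$ with all $z_\nu>0$.

\begin{proposition}[Simulation on open sets]\label{sim}
Fix a multiple $N$ of $N_0$ and $m\ge m_0$. There is a rational $\delta>0$ such that, for all $x\in\mathbb N$ and all $\Y(0)$ with $\|\Y(0)-\Y_x\|\le\delta2^{-x}$, we have $\tau=T_x+3$. Here $T_x\le\infty$ is the number of steps the machine takes to reach its halting state on input $x$.
\end{proposition}

\begin{proof}
We rescale the opinions, so that each step multiplies them by $\X(t)/(rF)$. We first take $\Y(0)=\Y_x$.

\emph{One step of the machine.} Let $\Z$ encode a configuration with active branch $s$. We have
\begin{equation}\label{gram}
\Y[\Z]\Y[\Z]^\top=\Z\Z^\top\otimes\h_0\h_0^\top+\sum_\alpha\gamma_\alpha\mathbf u_\alpha\mathbf u_\alpha^\top\otimes\h_\alpha\h_\alpha^\top .
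\end{equation}
The second factors have entries $\pm1$. We compare the first factors at a pair of vertices.
\begin{itemize}
\item On an edge, only $\Z\Z^\top$ contributes.
\item On a non-edge between the sides, exactly one tile contributes, namely the star containing the pair. Its term is $C_1$, while that of $\Z\Z^\top$ has modulus at most $C_1-1$.
\item Within a side, the stars contribute at most $MC_1/r=\Gamma C_1$ in total, and $\Z\Z^\top$ contributes at most $\Gamma C_1$. For vertices in distinct groups, the only other term is $3\Gamma C_1$, from their bridge. For vertices in the same group, the other terms are $3\Gamma^2C_1$, from their square, and a total of $3(\Gamma-1)\Gamma C_1$, from the bridges.
\end{itemize}
So on every tile, the term of that tile exceeds the sum of the moduli of all other terms by at least one. By Proposition \ref{graph} i), all entries of \eqref{gram} have modulus at least $\epsilon/8$, and the next appraisal matrix is
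\begin{equation}\label{app}
\A_s\otimes\h_0\h_0^\top+\sum_\alpha\mathbf T_\alpha\otimes\h_\alpha\h_\alpha^\top .
\end{equation}
This matrix has rank greater than one, so it is not balanced. By orthogonality and \eqref{tile}, the next rescaled opinion matrix is $\Y[\A_s\Z/r]$. Hence the model follows the machine, and $\tau=\infty$ if $T_x=\infty$.

\emph{Halting.} Let $T=T_x<\infty$. At time $T+1$ we have $z_n^2=H/32\ge7C_1$. Define $\mathbf q\in\{-1,1\}^V$ by $q_{(l,a)}=a_n$. Between the sides, the term $z_n^2\mathbf q\mathbf q^\top$ now dominates the others, whose total modulus is at most $C_0+C_1$. Within a side, the comparison above is unchanged, because $C_0+H/32\le\Gamma C_1$. So $\X(T+2)$ has the form \eqref{app}, with the stars omitted and with $\A_s$ replaced by the matrix $\A'$ that equals $\mathbf q\mathbf q^\top$ between the sides and is zero elsewhere. It is still not balanced.

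This step annihilates the star columns. It also annihilates the first $n-1$ columns, since those columns of $\Z$ are orthogonal to $\mathbf q$ on each side. It multiplies column $n$ by $M/r=\Gamma$ and preserves the remaining columns. Put $\p=\mathbf q\otimes\h_0$. The Gram matrix at time $T+2$ is then $\Gamma^2(H/32)\p\p^\top$ plus a matrix with entries of modulus at most $6\Gamma^2C_1$. Therefore $\X(T+3)=\p\p^\top$. In these last two steps, all Gram entries have modulus at least one.

\emph{Perturbations.} For $t\le T_x+2$, let $\mathbf P_t=\X(t)\cdots\X(1)/(rF)^t$ along the trajectory just described. This matrix is block diagonal with respect to the subspaces $\mathbb R^V\otimes\h_0$ and $\mathbb R^V\otimes\h_\alpha$ and their common orthogonal complement. By \eqref{tile}, all blocks except the first have norm at most one. The first block is a product of matrices $\A_s/r$ along the run, possibly followed by $\A'/r$, which has norm $\Gamma$. The halting branch occurs at most once in this product. Proposition \ref{graph} iii) and Lemma \ref{tests} ii)--iii) therefore give
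\[
\|\mathbf P_t\|\le\Gamma H2^{x+1}.
\]
The matrices $\mathbf P_t\Y_x$ are bounded uniformly in $x$ and $t$, and their Gram entries have modulus at least $\epsilon/8$.

Suppose that a perturbed trajectory has had the same appraisals up to time $t$. Its rescaled state is then $\mathbf P_t\Y(0)$, which is within $2\Gamma H\delta$ of $\mathbf P_t\Y_x$. For $\delta$ small enough, independently of $x$ and $t$, it has the same appraisal matrix at time $t+1$ as well. Induction completes the proof.
\end{proof}

\begin{theorem}[Balance cannot be forecast]\label{main2}
There are $N_0$ and $m_0$ such that the following hold for every fixed multiple $N$ of $N_0$ and every fixed $m\ge m_0$.
\begin{itemize}
\item[i)] No algorithm decides, given an integer $N\times m$ matrix $\Y(0)$ without zero entries, whether the model reaches structural balance or decays to zero.
\item[ii)] The number $p(N,m)$ is not computable.
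\item[iii)] For independent standard Gaussian initial opinions, $\mathbb E[\,f(\tau)\mid\tau<\infty\,]=\infty$ for every computable, nondecreasing and unbounded $f:\mathbb N\to\mathbb N$. In particular, $\mathbb E[\,\tau\mid\tau<\infty\,]=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal U_x$ be the ball of Proposition \ref{sim}. Up to sign, the entries of its centre are square roots of rationals that can be computed from $x$. So we can compute a rational point of $\mathcal U_x$ without zero entries, and then clear denominators. The resulting matrix leads to balance exactly when the machine halts on $x$. Together with Lemma \ref{dich}, this proves i).

The centres $\Y_x$ form a bounded set. Hence $\mathcal U_x$ has Gaussian probability at least $b_x=b\,2^{-Nmx}$, for some rational $b>0$. Suppose that the expectation in iii) is at most an integer $c$. Then $f(T_x+3)\le c/b_x$ whenever $T_x<\infty$. This gives a computable bound on every finite $T_x$, which would decide halting. So iii) holds.

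For ii), enumerate the pairs consisting of an open rational box and an integer $t$ such that $\tau\le t$ throughout the box. This property is a first-order statement about real numbers, so it is decidable \cite{Tarski}. At a generic point, any finite number of appraisal matrices is locally constant. The boxes therefore cover $\{\tau<\infty\}$ up to a null set.

The Gaussian probability of a finite union of rational boxes is computable. If $p(N,m)$ were computable, then, given $x$, we could find finitely many of these boxes whose union has probability greater than $p(N,m)-b_x$. If $T_x<\infty$, the ball $\mathcal U_x$ lies in $\{\tau<\infty\}$, so it must meet this union. Then $T_x+3$ is at most the largest of the corresponding integers $t$. Again we could decide halting, which is a contradiction.
\end{proof}

\section{Conclusion}\label{concl}

With two topics and isotropic random opinions of finite variance, the bandwagon mechanism produces structural balance with probability tending to one, and approximate polarization takes logarithmic time. Example \ref{triad} shows that, for Gaussian opinions, this cannot be strengthened to almost sure convergence for all large $N$. With sufficiently many topics, and for suitable group sizes, the same rule performs universal computation on open sets. Neither its outcome nor its probability of reaching balance can then be computed.

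Three questions remain open. We have not proved that $p(N,m)\to1$ for fixed $m\ge3$. Theorem \ref{main2} does not exclude this, since the balls used in its proof have very small probability. For $m=2$, we have determined the time of approximate polarization, but we give no upper bound on the time at which the last agent joins a faction. Finally, our constants $N_0$ and $m_0$ are far beyond the sizes simulated in \cite{DV}, and the least number of topics for which balance is undecidable is unknown.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{step}]
Put $\vartheta=\im u$ and $\theta(s)=s+\vartheta(s)$. Let $\psi(s)+\pi/2$ be the point at which the nondecreasing function $\theta$ crosses the level $\theta(s)+\pi/2$. If $\theta$ takes this value on an interval, choose the point that bisects the integral of $|y|$ over that interval, so that the orthogonal opinions cancel in the integral below. Then $\psi$ is nondecreasing, $\psi(s+\pi)=\psi(s)+\pi$, and
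\begin{equation}\label{psi}
\psi(s)=s+\vartheta(s)-\vartheta^*(s),
\end{equation}
where $\vartheta^*(s)$ lies between the one-sided limits of $\vartheta$ at $\psi(s)+\pi/2$. Moreover,
\[
\Phi y(s)=\frac12\int_{\psi(s)-\pi/2}^{\psi(s)+\pi/2}y(\sigma)\,d\sigma=e^{\ii\psi(s)}(\mathcal Ke^u)(\psi(s)).
\]
Hence
\begin{equation}\label{plus}
u^+(s)=\ii(\psi(s)-s)+G(\psi(s)),\qquad G=\log\mathcal Ke^u .
\end{equation}
We have $\mathcal K1=1$ and $\|\mathcal Kw\|\le\frac\pi2\|w\|$, and $\mathcal Kw$ has Lipschitz constant at most $3\|w\|$. So $G=\mathcal Ku+O(\|u\|^2)$, and $G$ has Lipschitz constant at most $C\|u\|$. In particular, $s+\im u^+(s)=\psi(s)+\im G(\psi(s))$ is nondecreasing when $\eta_0$ is small.

i) Put $\Delta=|\psi(s)-s-\psi(s')+s'|$. The type inequality also holds for one-sided limits and for values between them. So \eqref{psi} gives $\Delta\le\ell|s-s'|+\ell(|s-s'|+\Delta)+2\beta$, that is,
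\[
\Delta\le\frac{2\ell|s-s'|+2\beta}{1-\ell}.
\]
By \eqref{plus}, $|u^+(s)-u^+(s')|\le\Delta+C\|u\|(|s-s'|+\Delta)$. This gives the stated type for small $\eta_0$. Next, $|\psi(s)-s|\le2\|u\|$. Therefore $|\vartheta^*(s)-\vartheta(s+\pi/2)|\le2\ell\|u\|+\beta$ and $G(\psi(s))=\mathcal Ku(s)+O(\|u\|^2)$. Substituting in \eqref{psi} and \eqref{plus} gives the error bound.

ii) Put $\delta=\|u-\bar u\|$, and mark with a bar the objects built from $\bar u$. Since $\bar\vartheta$ is continuous, $|\vartheta^*(s)-\bar\vartheta(\psi(s)+\pi/2)|\le\delta$. So \eqref{psi} gives $|\psi-\bar\psi|\le2\delta+\eta_0|\psi-\bar\psi|$. Also, $\|G-\bar G\|\le(\pi/2+C\eta_0)\delta$. By \eqref{plus},
\[
\|u^+-\bar u^+\|\le(2+\pi/2+C\eta_0)\delta\le4\delta
\]
for small $\eta_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{signs}]
We use Hoeffding's inequality \cite{Hoeffding}: a sum of $j$ variables of modulus at most one, either independent or sampled without replacement, deviates from its mean by more than $z$ with probability at most $2e^{-z^2/(2j)}$.

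For each $i$, form a random $K\times n$ sign matrix, and let $D_i$ be its list of rows. All columns of all these matrices are independent. Column $\nu$ is uniform among the vectors with exactly $K(1+\epsilon g_i(\nu))/2=4HL^2+2L^2g_i(\nu)$ entries equal to $1$. This number is an integer between $0$ and $K$. So i) holds by construction. We now let $L\to\infty$ with $H$ fixed.

For $\nu<n$ we have $|\epsilon g_i(\nu)|\le1/4$. Given one entry in a column with index $\nu$, any other such entry takes a prescribed sign with probability at most $3/4$. So two different rows, from the same matrix or from different ones, agree up to sign with probability at most $2(3/4)^L$. The entries of a row are independent, so ii) fails for a given row and block with probability at most $2e^{-L\epsilon^4/2}$. The number of these events is polynomial in $L$.

Fix $i$, $I$ and $\nu\in I$, and condition on all columns except column $\nu$. Then $E_ib_I=\frac2K\sum b_{I\setminus\{\nu\}}-E_ib_{I\setminus\{\nu\}}$, where the sum runs over the random set of rows with $b_\nu=1$. Hence
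\begin{equation}\label{rec}
\big|E_ib_I-\epsilon g_i(\nu)E_ib_{I\setminus\{\nu\}}\big|\le\epsilon^2,
\end{equation}
except with probability at most $2e^{-K\epsilon^4/8}$. There are at most $(k+1)n2^n=e^{O(L)}$ such events, while $K=8HL^2$.

For large $L$, some choice therefore avoids all the bad events. If $|I|\ge3$, then $I$ contains two indices smaller than $n$. Applying \eqref{rec} to each of them gives
\[
|E_ib_I|\le2k\epsilon(2k\epsilon+\epsilon^2)+\epsilon^2\le(4k^2+2)\epsilon^2 .\qedhere
\]
\end{proof}

\end{document}
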